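# Natural Extensions with Doubly Exponentially Many Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cozman proved that the natural extension of a credal network under epistemic independence is a polytope, and gave an algorithm that lists linear inequalities for it. This article shows how long such a list must be. For *every* Markov chain of $m\ge5$ binary variables whose local credal sets are intervals of positive length inside $(0,1)$, the natural extension has between $2^{2^{m-5}}-1$ and $2^{5^m}$ facets. With irrelevance in place of independence, $2^{m+1}-2$ inequalities suffice. The doubly exponential growth persists under outer approximation with a small fixed error, provided that the intervals are uniformly nondegenerate. As the error decreases, the rate of growth is given by the upper entropy of the chain. The lower bounds use no complexity-theoretic assumption. They concern inequalities in the joint probabilities, with no auxiliary unknowns.

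*Key words:* Credal networks; Epistemic independence; Natural extension; Facets; Upper entropy.

## 1 Introduction

A credal network attaches sets of conditional probabilities to the nodes of a directed acyclic graph. Cozman [3] considered two ways to read the Markov condition of such a graph through Walley's concepts [11]. The first asks that the nondescendants non-parents of each variable be *irrelevant* to it given its parents. The second asks for *independence*, that is, for irrelevance in both directions. The largest joint credal sets allowed by these readings are the natural extensions $K_r$ and $K_n$.

Inequalities for $K_r$ can be written down directly. For $K_n$, Cozman gave the algorithm BuildExtension, which produces inequalities by repeated Fourier-Motzkin elimination. He concluded that $K_n$ is finitely generated [3, Theorem 21], and remarked that the number of constraints may be exponential. For a binary Markov chain with two, three and four variables, he obtained 6, 22 and 110 constraints.

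Fourier-Motzkin elimination is known to produce many redundant inequalities. One might therefore hope to repair the algorithm by removing redundancies, by restricting it to simple graphs or narrow intervals, or by discarding inequalities that have little effect on expectations. This article shows that these repairs fail already for binary chains.

- If the intervals of a chain have positive length and avoid 0 and 1, then $K_n$ has doubly exponentially many facets, whatever the intervals are (Corollary 5 and Theorem 9). The lower bound extends to networks with one binary root and a terminal path of four binary variables, when the local sets are positive and full-dimensional (Theorem 4).
- If the intervals are uniformly nondegenerate, an outer approximation with a small fixed error needs about $2^{2^{\overline H}}$ inequalities, where $\overline H$ is the upper entropy of the chain. About that many also suffice (Theorem 12).

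## 2 Article roadmap

Section 3 fixes notation, and Section 4 reviews natural extensions and earlier work. Section 5 treats exact descriptions of $K_n$, and Section 6 treats approximate ones. Section 7 returns to Cozman's example, and Section 8 lists open questions. Proofs are deferred to Appendix A.

## 3 Terminology and notation

Notation follows [3]. Each variable has finitely many values, and at least two. Binary variables take the values 0 and 1. Bold letters denote collections of variables, and $\mathbf X$ is the collection of all variables. The parents, the nondescendants and the nondescendants non-parents of $X$ are $\mathrm{pa}(X)$, $\mathrm{nd}(X)$ and $\mathrm{nD}(X)$. The letter $\pi$ denotes a value of $\mathrm{pa}(X)$. A *top sub-network* is a collection of variables that contains the parents of each of its members.

The subscript in $K_n$ is a label; the length of a chain is always $m$. Logarithms are to base 2, and $z^+=\max(z,0)$.

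## 4 Natural extensions

Local credal sets $K(X|\pi)$ are specified separately for each $\pi$.

**Definition 1** *A credal network is* nondegenerate *if every local credal set is a polytope of strictly positive densities with nonempty interior in its simplex.*

For a binary variable, this means that $p(X=1|\pi)$ ranges over an interval $[l,u]$ with $0<l<u<1$. All networks in this article are nondegenerate.

The set $K_r(\mathbf X)$ consists of the joint densities such that $p(X|\mathrm{nd}(X))\in K(X|\mathrm{pa}(X))$ for every $X$ and every value of $\mathrm{nd}(X)$. These densities are bounded away from zero, so conditioning is always defined. For a binary chain of length $m$, the conditions amount to $2(1+2+\dots+2^{m-1})=2^{m+1}-2$ inequalities.

The set $K_n(\mathbf X)$ is the largest closed convex set $K$ of joint densities that comply with the local credal sets and satisfy

$$K(X|\mathrm{nd}(X))=K(X|\mathrm{pa}(X)),\qquad K(\mathrm{nD}(X)|\mathrm{pa}(X),X)=K(\mathrm{nD}(X)|\mathrm{pa}(X))$$

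for every $X$ and all values of the conditioning variables. It lies in $K_r(\mathbf X)$, and it contains every Bayesian network formed from the local sets. Its upper expectation is denoted by $\overline E$.

Two facts about a top sub-network $\mathbf S$ are taken from Theorem 19 of [3] and its proof.

- **(F1)** The marginal of $K_n(\mathbf X)$ on $\mathbf S$ is the natural extension $K_n(\mathbf S)$ of the sub-network.
- **(F2)** Multiplying a member of $K_n(\mathbf S)$ by densities selected from the local sets of the remaining variables gives a member of $K_n(\mathbf X)$.

Let $C(\mathbf S)$ be the cone of positive multiples of members of $K_n(\mathbf S)$. The next lemma restates the recursion that underlies BuildExtension.

**Lemma 2** *A strictly positive function $p(\mathbf S)$ belongs to $C(\mathbf S)$ if and only if the following hold for every $X\in\mathbf S$, where $\mathbf N=\mathrm{nd}(X)\cap\mathbf S$.*

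*(i) For every value of $\mathbf N$, $p(X|\mathbf N)\in K(X|\mathrm{pa}(X))$.*

*(ii) If $\mathbf N$ is nonempty, then for every $\pi$ and $x$, some member of $C(\mathbf N)$ agrees with $p(\mathbf N,X=x)$ on the event $\{\mathrm{pa}(X)=\pi\}$.*

Most later work has concentrated on irrelevance. De Cooman et al. [6] gave a polynomial-time updating algorithm for trees, and De Bock [4] removed the positivity assumption from the linear description of $K_r$. For independence, de Cooman, Miranda and Zaffalon [7] studied the case without arcs. De Campos and Cozman [5] avoided the construction of $K_n$ by means of multilinear programs with auxiliary densities.

Mauá et al. [10] proved hardness results for inference under strong independence and under irrelevance. Such results do not bound the number of facets of $K_n$. Counting extreme points does not help either: $K_r$ has at least $2^{2^m-1}$ of them for a binary chain, since an endpoint can be selected after each history. No earlier lower bound on the facets of $K_n$ appears to be superpolynomial in the number of joint configurations.

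## 5 Exact descriptions: Lower and upper bounds

### 5.1 The lower bound

**Definition 3** *A nondegenerate network is* tailed *if its variables are a binary variable $X_1$, a possibly empty collection $\mathbf W$, and binary variables $Y_1,\dots,Y_4$, such that:*

- *$X_1$ is the only variable without parents;*
- *$\mathbf V=\{X_1\}\cup\mathbf W$ is a top sub-network that contains $\mathrm{pa}(Y_1)$;*
- *$\mathrm{pa}(Y_{i+1})=\{Y_i\}$ for $i=1,2,3$.*

Call $\mathbf V$ the *head* and $Y_1,\dots,Y_4$ the *tail*. The graph of the head is otherwise arbitrary, and the variables in $\mathbf W$ need not be binary. Let $k$ be the number of values of $\mathbf W$, so that the network has $32k$ joint configurations.

**Theorem 4** *The natural extension $K_n$ of a tailed network has at least $2^k-1$ facets. The same bound holds for every nondegenerate network that has this network as a top sub-network.*

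**Corollary 5** *For every nondegenerate binary chain $X_1\to\dots\to X_m$ with $m\ge5$, the natural extension $K_n$ has at least $2^{2^{m-5}}-1$ facets.*

Thus every implementation of BuildExtension takes doubly exponential time on these chains, simply to write its output.

Condition (ii) of Lemma 2 refers to cones that are themselves complicated. The proof deals with this by finding a boundary point of $K_n$ near which the recursion can be controlled (Section 5.2). It then computes a section of $K_n$ near that point exactly (Section 5.3).

### 5.2 Neighborhoods of a base network

A *base network* $r$ for a tailed network is a Bayesian network selected from the local sets as follows.

- The probabilities $r(X_1=1)$, $r(Y_1=1|\pi)$ and $r(Y_2=1|y_1)$ are at their upper endpoints, for all $\pi$ and $y_1$.
- The probability $r(Y_3=1|Y_2=1)$ is at its upper endpoint, and $r(Y_3=1|Y_2=0)$ is at its lower endpoint.
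- The densities of the variables in $\mathbf W\cup\{Y_4\}$ are interior points of their local sets.

A number $\beta\in(0,1/2]$ is a *margin* of $r$ if three conditions hold:

- all local probabilities of $r$ are at least $\beta$;
- the intervals of $X_1,Y_1,Y_2,Y_3$ have length at least $\beta$;
- for $X\in\mathbf W\cup\{Y_4\}$, the set $K(X|\pi)$ contains every density that differs from $r(X|\pi)$ by at most $\beta$ in each coordinate.

Every base network has a margin.

Any positive function on a nonempty top sub-network $\mathbf S$ can be written as $f(\mathbf S)\,r(\mathbf S)$. Its marginal on a smaller top sub-network $\mathbf S'$ is $E_r[f|\mathbf S']\,r(\mathbf S')$. *Throughout, omitting arguments of $f$ means taking this conditional expectation.*

Let $v$ range over the values of $\mathbf V\cap\mathbf S$, and let $a,b,c,d$ denote values of $Y_1,Y_2,Y_3,Y_4$. The constraints in Lemma 2(i) that are tight at $r$ then become:

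$$f(X_1=1)\le f(X_1=0), \tag{1}$$

$$f(v,1)\le f(v,0), \tag{2}$$

$$f(v,a,1)\le f(v,a,0), \tag{3}$$

$$f(v,a,1,1)\le f(v,a,1,0),\qquad f(v,a,0,0)\le f(v,a,0,1). \tag{4}$$

Expressions (2), (3) and (4) apply only when $\mathbf S$ contains $Y_1$, $Y_2$ and $Y_3$, respectively.

**Definition 6** *A function $f(\mathbf S)$ is* ordered *if it satisfies (1)–(4). It is* $\eta$-flat *if*

$$1-\eta\le f\le1+\eta\ \text{ where }X_1=0,\qquad 1-2\eta/\beta\le f\le1+\eta\ \text{ where }X_1=1.$$

*It is* $\eta$-admissible *if it is ordered and $\eta$-flat and, when $Y_4\in\mathbf S$, the following also holds: for all $c,d$ there is an ordered, $\eta$-flat function $f_{cd}$ of $\mathbf S\setminus\{Y_4\}$ with $f_{cd}(v,a,b,c)=f(v,a,b,c,d)$ for all $v,a,b$.*

Bounds on $f$ are convenient because density ratio classes are preserved by marginalization and conditioning [12], [3, Section 9]. The extra room on $\{X_1=1\}$ makes it possible to restore (1) after conditioning, without enlarging $\eta$. As a result, the following constants do not depend on the size of the network:

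$$\eta_0=\eta_1=\beta^2/2,\qquad \eta_2=\beta^4/16,\qquad \eta_3=\eta_4=\beta^6/128.$$

**Lemma 7** *Let $r$ be a base network with margin $\beta$, and let $\mathbf S$ be a nonempty top sub-network with $t$ tail variables. If $f(\mathbf S)$ is $\eta_t$-admissible, then $fr\in C(\mathbf S)$.*

### 5.3 A section of the natural extension

For each value $w$ of $\mathbf W$, put

$$\omega_w=r(\mathbf W=w,Y_1=1\,|\,X_1=0),$$

and write $\omega(U)=\sum_{w\in U}\omega_w$ for a set $U$ of such values.

**Lemma 8** *Let $r$ be a base network with margin $\beta$, let $s=\beta^8/128$, and let $0<\tau\le s$. There is an affine map $z\mapsto p_z$ from the cube $[-s,s]^k$ into the joint densities with the following properties.*

*(a) For every set $U$ of values of $\mathbf W$, there is a function $\varphi_U(\mathbf X)$ with $|\varphi_U|\le\beta^{-5}$ such that*

$$\overline E[\varphi_U]\le0,\qquad E_{p_z}[\varphi_U]=\sum_{w\in U}\omega_wz_w-\tau .$$

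*(b) The density $p_z$ belongs to $K_n(\mathbf X)$ if and only if*

$$\sum_w\omega_wz_w^+\le\tau. \tag{5}$$

The idea is as follows. The posterior given $Y_3=Y_4=1$ must also arise, from some member of $K_n$, as a posterior given $Y_3=1$ alone. The tail constraints force that member to lose mass proportional to $z_w^+$ at each history $(X_1=0,w)$. The constraint on the root limits the total loss. Each of the $k$ terms in (5) has two linear pieces, and this produces $2^k-1$ facets.

### 5.4 The upper bound

The auxiliary densities in Lemma 2(ii) can be kept as unknowns, as de Campos and Cozman do [5]. Leaving them unnormalized, as in the Charnes-Cooper transformation [2], keeps the constraints linear. The standard count of the faces of a projection [8] then gives a doubly exponential upper bound.

**Theorem 9** *For a nondegenerate binary chain of length $m$, the set $K_n$ is the projection of a polyhedron given by at most $5^m$ inequalities and at most $5^m$ equations in at most $5^m$ unknowns. It has at most $2^{5^m}$ facets.*

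For chains, then, the second exponential is exactly the price of eliminating the auxiliary unknowns.

## 6 Approximate descriptions: Upper entropy

Discarding inequalities enlarges a credal set, so the resulting inferences remain conservative. The next definition allows any valid inequalities, whether or not they define facets.

**Definition 10** *Let $M(\epsilon)$ be the least number of linear inequalities in the values $p(\mathbf X)$ such that the set $Q$ of densities satisfying them contains $K_n(\mathbf X)$, and*

$$\max_{p\in Q}E_p[\psi]\le\overline E[\psi]+\epsilon\quad\text{for every }\psi(\mathbf X)\text{ with values in }[0,1].$$

**Theorem 11** *Take a tailed network, a base network with margin $\beta$, and a nonempty set $T$ of values of $\mathbf W$. If $\epsilon<\beta^{13}\omega(T)/2048$, then*

$$M(\epsilon)\ge\frac12\exp\left(\frac{\omega(T)}{128\max_{w\in T}\omega_w}\right).$$

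The proof follows a familiar pattern from convex geometry [1]. A random point is far from the set, yet any single valid inequality is very unlikely to exclude it.

For chains, this bound has the right rate. Call a binary chain *$\alpha$-regular* if all its intervals lie in $[\alpha,1-\alpha]$ and have length at least $\alpha$. Its *upper entropy* $\overline H$ is the largest Shannon entropy of a member of $K_n$. If $h$ denotes the binary entropy function, then $m\,h(\alpha)\le\overline H\le m$.

**Theorem 12** *For all $\alpha,\delta>0$ there is $\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ there is $m_0$ such that every $\alpha$-regular binary chain of length $m\ge m_0$ satisfies*

$$\overline H-\delta m\le\log\log M(\epsilon)\le\overline H+\delta m .$$

The value of $\epsilon_0$ given by the proof is very small, and no attempt is made to optimize it. It does not depend on the length of the chain.

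## 7 Example: Continuing a Markov chain

Take the four-variable chain in Figure 2 of [3], and append seven binary variables with any nondegenerate intervals. The joint density has 2048 values. The set $K_r$ is described by 4094 inequalities, while $K_n$ has at least $2^{64}-1>10^{19}$ facets. The system constructed for Theorem 9 has fewer than $3.3\times10^7$ inequalities.

Long chains are not needed for this effect. Take a nondegenerate chain of six variables, all binary except the second, which has $k$ values. Suppose that the local sets are given by probability intervals. Then $K_r$ is described by $O(k)$ inequalities, while Theorem 4 gives at least $2^k-1$ facets for $K_n$.

## 8 Conclusion

Cozman closed [3] by asking whether irrelevance or independence should be the basic notion. The results above measure one cost of choosing independence. On every nondegenerate binary chain, making the Markov condition symmetric raises the number of facets from exponential to doubly exponential. On regular chains, accepting a small fixed error does not remove the second exponential.

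Some questions remain. What is the exact growth rate of the logarithm of the number of facets, between $2^{m-5}$ and $5^m$? Which graphs admit a description of $K_n$ that is polynomial in the number of configurations? Does Corollary 5 hold for all nondegenerate chains of non-binary variables?

## A Proofs

**PROOF (Lemma 2).** Necessity follows from the definition of $K_n$ and (F1).

For sufficiency, let $L$ be the set of positive densities that satisfy (i) and (ii). This set is closed and convex, and it contains $K_n(\mathbf S)$. Since it contains every Bayesian network formed from the local sets, (i) shows that $L(X|\mathbf N)$ and $L(X|\mathrm{pa}(X))$ both equal the local set.

Put $\mathbf N'=\mathbf N\setminus\mathrm{pa}(X)$. By (ii) and (F1),

$$K_n(\mathbf N'|\pi)=K_n(\mathbf N'|\pi,x)\subseteq L(\mathbf N'|\pi,x)\subseteq K_n(\mathbf N'|\pi).$$

Each $p(\mathbf N'|\pi)$ is a mixture of the densities $p(\mathbf N'|\pi,x)$, so $L(\mathbf N'|\pi)$ equals the same convex set. Hence $L$ satisfies all the required relations, and $L=K_n(\mathbf S)$ by maximality. ∎

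**PROOF (Lemma 7).** The proof is by induction on the number of variables in $\mathbf S$. Write $\eta=\eta_t$ and $\rho=2\eta/\beta$, so that $|f-1|\le\rho\le\beta\le1/2$. Conditional expectations of $f$ given nonempty top sub-networks are again $\eta$-flat, because these sub-networks contain $X_1$.

Fix $X\in\mathbf S$ and let $\mathbf N=\mathrm{nd}(X)\cap\mathbf S$. The two conditions of Lemma 2 are checked for $p=fr$.

*Condition (i).* Since $p(x|\mathbf N)=r(x|\pi)f(\mathbf N,x)/f(\mathbf N)$,

$$|p(x|\mathbf N)-r(x|\pi)|=\frac{r(x|\pi)\,(1-r(x|\pi))\,\bigl|f(\mathbf N,x)-E_r[f|\mathbf N,X\ne x]\bigr|}{f(\mathbf N)}\le\frac{2\beta}{4(1-\beta)}\le\beta.$$

This settles $X\in\mathbf W\cup\{Y_4\}$. For each of the other four variables, $r$ is at an endpoint of an interval of length at least $\beta$. Expressions (1)–(4) say that any displacement is toward the other endpoint.

*Condition (ii).* If $X=X_1$, then $\mathbf N$ is empty. Otherwise fix $\pi$ and $x$. On the event $\{\mathrm{pa}(X)=\pi\}$,

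$$p(\mathbf N,x)=r(x|\pi)\,f(\mathbf N,x)\,r(\mathbf N).$$

Let $t'\le t$ be the number of tail variables in $\mathbf N$, and note that $\eta_{t'}\ge\eta$. By induction, it suffices to find an $\eta_{t'}$-admissible function of $\mathbf N$ that equals a positive constant times $f(\mathbf N,x)$ on this event. There are three cases.

*Case 1: $X\in\mathbf W\cup\{Y_1\}$.* The parents of $X$ lie in the head. Define

$$Jf(\mathbf N)=\begin{cases}f(\mathbf N,x)&\text{if }\mathrm{pa}(X)=\pi,\\ 1+\eta&\text{if }\mathrm{pa}(X)\ne\pi\text{ and }X_1=0,\\ 1-2\eta/\beta&\text{if }\mathrm{pa}(X)\ne\pi\text{ and }X_1=1.\end{cases}$$

This function is $\eta$-flat.

Consider (1). If $\mathrm{pa}(X)=\{X_1\}$ and $\pi=1$, then $Jf(X_1=0)=1+\eta$, and (1) holds. In all other situations, $q=r(\mathrm{pa}(X)\ne\pi\,|\,X_1=1)$ is at least $\beta$. Indeed, either $\mathrm{pa}(X)=\{X_1\}$ and $q=1$, or $X$ has a parent in $\mathbf W$, whose local probabilities are all at least $\beta$. Therefore

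$$Jf(X_1=1)\le(1-q)(1+\eta)+q(1-2\eta/\beta)\le1-\eta\le Jf(X_1=0).$$

If $\mathbf N$ contains no tail variable, this finishes the case. Otherwise $X$ belongs to $\mathbf W$ and is not an ancestor of $Y_1$. Then $\mathbf N$ contains $\mathrm{pa}(Y_1)$ and all tail variables of $\mathbf S$. The variables averaged out in forming $f(\mathbf N,x)$ lie in the head, and their weights do not depend on the tail.

Fix the head variables in $\mathbf N$ and regard $Jf$ as a function of the tail. It is either a constant or a convex combination of functions $f(v,\cdot)$ that share one value of $\mathrm{pa}(Y_1)$. So it satisfies (2)–(4).

If $t=4$, apply the same operation to each $f_{cd}$. The argument just given shows that $Jf_{cd}$ is ordered and $\eta$-flat. Moreover $Jf_{cd}(\cdot,c)=Jf(\cdot,c,d)$. Thus $Jf$ is $\eta$-admissible.

*Case 2: $X=Y_{i+1}$ with $i\in\{1,2\}$.* Here $\pi$ is a value of $Y_i$, and $t'=i$. Let $g=f(\cdot,\pi,x)$, a function of $\mathbf N\setminus\{Y_i\}$. Put

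$$\tilde f(\cdot,\pi)=\begin{cases}g/(1+\rho)&\text{if }\pi=1,\\ g/(1-\rho)&\text{if }\pi=0,\end{cases}$$

and define $\tilde f(\cdot,1-\pi)$ so that the $r$-average of $\tilde f$ over $Y_i$ is identically 1. Then $\tilde f(\cdot,1)\le1\le\tilde f(\cdot,0)$, and all coarser averages equal 1. So $\tilde f$ is ordered.

Also $|\tilde f(\cdot,\pi)-1|\le2\rho/(1-\rho)\le4\rho$. Since local probabilities are at least $\beta$,

$$|\tilde f-1|\le4\rho/\beta=8\eta/\beta^2\le8\eta_{i+1}/\beta^2=\eta_i .$$

Thus $\tilde f$ is $\eta_i$-admissible.

*Case 3: $X=Y_4$.* Use $f_{\pi x}$, which is $\eta_3$-admissible because $\eta_3=\eta_4$. ∎

**PROOF (Lemma 8).** *Construction.* Write $v=(x_1,w)$, and define $g_z(v,a,b)$ by the following table.

| | $b=0$ | $b=1$ |
|---|---|---|
| $x_1=1$ | $1$ | $1-\tau$ |
| $x_1=0,\ a=0$ | $1$ | $1-s$ |
| $x_1=0,\ a=1$ | $1-z_w$ | $1-s$ |

Let $g^\circ(v,a,0)=1+s/\beta$ and $g^\circ(v,a,1)=1-s/\beta$. With $\theta=r(Y_4=1|Y_3=1)$, put $\bar g_z=\theta g_z+(1-\theta)g^\circ$. Because $|g_z-1|\le s$ and $1-\theta\ge\beta$,

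$$\bar g_z(v,a,1)\le1\le\bar g_z(v,a,0),\qquad|\bar g_z-1|\le s/\beta. \tag{A.1}$$

Given functions $e$ and $g$ of $(v,a,b)$, let $[e,g]$ be the function of $(v,a,b,c)$ that equals $g$ at $c=1$ and whose $r$-average over $Y_3$ is $e$. Its value at $c=0$ is $(e-r(Y_3=1|b)\,g)/r(Y_3=0|b)$. Hence

$$\bigl|[e,g]-1\bigr|\le\bigl(|e-1|+|g-1|\bigr)/\beta. \tag{A.2}$$

The function $[e,g]$ satisfies (4) exactly when

$$g(v,a,1)\le e(v,a,1)\quad\text{and}\quad e(v,a,0)\le g(v,a,0). \tag{A.3}$$

Now define $p_z=f_zr$, where

$$f_z(\cdot,1,1)=g_z,\qquad f_z(\cdot,1,0)=g^\circ,\qquad f_z(\cdot,0,d)=[1,\bar g_z](\cdot,0).$$

The function $f_z$ is affine in $z$. By (A.1) and (A.2), $|f_z-1|\le s/\beta^2=\eta_4$. Its average over $Y_4$ is $[1,\bar g_z]$, whose average over $Y_3$ is 1. So $p_z$ is a density, and $f_z$ is ordered by (A.1) and (A.3).

*Part (a).* For a function $g(v,a,b)$, define the linear functional

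$$\Phi_U(g)=E_r\bigl[g(\mathbf V,Y_1,1)\,\big|\,X_1=1\bigr]-E_r\bigl[g(\mathbf V,Y_1I_U(\mathbf W),0)\,\big|\,X_1=0\bigr],$$

where $I_U$ is the indicator function of $U$. The table gives $\Phi_U(g_z)=\sum_{w\in U}\omega_wz_w-\tau$.

Suppose that $f(v,a,b,c)$ is ordered and that $g=f(\cdot,1)$. By (3) and (4),

$$g(v,a,1)\le f(v,a,1)\le f(v,a)\le f(v,a,0)\le g(v,a,0).$$

By (2), $f(v,a)\le f(v,aI_U(w))$. So the first term of $\Phi_U(g)$ is at most $f(X_1=1)$, and the second is at least $f(X_1=0)$. By (1), $\Phi_U(g)\le0$.

Define $\varphi_U$ by requiring, for all densities $p$,

$$E_p[\varphi_U]=\Phi_U\bigl(p(\cdot,1,1)/r(\cdot,1,1)\bigr).$$

The coefficient of $g(v,a,b)$ in $\Phi_U$ has absolute value at most $r(w|x_1)$, while $r(v,a,b,1,1)\ge\beta^5r(w|x_1)$. Thus $|\varphi_U|\le\beta^{-5}$. Also $E_{p_z}[\varphi_U]=\Phi_U(g_z)$.

Let $p\in K_n(\mathbf X)$, and apply Lemma 2(ii) to $Y_4$. It shows that $p(\cdot,1,1)/r(\cdot,1,1)=f(\cdot,1)$ for some $f$ with $fr\in C(\mathbf X\setminus\{Y_4\})$. This $f$ is ordered by Lemma 2(i). Hence $E_p[\varphi_U]\le0$.

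*Part (b).* Necessity follows from (a) with $U=\{w:z_w>0\}$.

Conversely, assume (5). By Lemma 7, it suffices to supply the functions $f_{cd}$ of Definition 6. Take

$$f_{00}=f_{01}=[1,\bar g_z],\qquad f_{10}=[1,g^\circ],\qquad f_{11}=[e,g_z],$$

where

$$e(v,a,b)=\begin{cases}1-\tau&\text{if }x_1=1,\\ 1-a\,z_w^+&\text{if }x_1=0.\end{cases}$$

All four are within $\eta_4$ of 1, by (A.2) and $2s/\beta\le s/\beta^2$. The first three are ordered by (A.1) and (A.3).

For $f_{11}$, the inequalities (A.3) can be read from the table. Expression (3) holds with equality, and (2) holds because $z_w^+\ge0$. Finally, (1) reads $1-\tau\le1-\sum_w\omega_wz_w^+$, which is (5). ∎

**PROOF (Theorem 4 and Corollary 5).** Apply Lemma 8 with $\tau=(s/2)\min_w\omega_w$. For a nonempty set $U$, let $z^U$ have coordinates $\tau/\omega(U)$ on $U$ and $-s/2$ elsewhere. This point is interior to the cube. Near it, the set $\{z:p_z\in K_n\}$ coincides with the half-space

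$$\sum_{w\in U}\omega_wz_w\le\tau,$$

and $z^U$ lies on the boundary of this half-space.

Substitute $p_z$ into a description of $K_n$ by its affine hull and its facet inequalities. The equations become trivial, since the set of feasible $z$ has nonempty interior. Some facet inequality must therefore become the displayed half-space. Different sets $U$ give different half-spaces, so there are at least $2^k-1$ facets.

Suppose that the tailed network is a top sub-network of a larger one. Multiply $p_z$ by fixed local densities for the other variables. The product is affine in $z$. By (F1) and (F2), it belongs to the larger natural extension exactly when (5) holds, so the same argument applies.

For the corollary, take $\mathbf W=\{X_2,\dots,X_{m-4}\}$, so that $k=2^{m-5}$. ∎

**PROOF (Theorem 9).** Let $C_j=C(X_1,\dots,X_j)\cup\{0\}$. The cone $C_1$ is given by two inequalities in two unknowns. For $j\ge2$, Lemma 2 shows that $p\in C_j$ exactly when three conditions hold.

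- The marginal $p(X_1,\dots,X_{j-1})$ belongs to $C_{j-1}$.
- For each history $x=(x_1,\dots,x_{j-1})$, one has $l\,p(x)\le p(x,1)\le u\,p(x)$, where $[l,u]$ is the interval selected by $x_{j-1}$.
- For each of the four pairs $(a,b)$, there is $q_{ab}\in C_{j-1}$ with $q_{ab}(\cdot,a)=p(\cdot,a,b)$.

The zero function causes no difficulty. A zero marginal forces $p=0$, while a positive marginal makes $p$ positive and every $q_{ab}$ nonzero.

The system for $C_j$ thus consists of five copies of the system for $C_{j-1}$, together with $2^j$ new unknowns, $2^j$ inequalities and $3\cdot2^{j-1}$ equations. The numbers of unknowns and of inequalities both satisfy $e_1=2$ and $e_j=5e_{j-1}+2^j$. Hence $e_m=\frac23(5^m-2^m)$. Including normalization, there are at most $\frac32e_m+1\le5^m$ equations.

Distinct facets of a projection have distinct preimages, and these preimages are faces of the polyhedron. A face is determined by the inequalities that are tight on it. So $K_n$ has at most $2^{e_m}$ facets. ∎

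**PROOF (Theorem 11).** Apply Lemma 8 with $\tau=s\,\omega(T)/8$, and let $Q$ be as in Definition 10. Choose $z$ at random, with independent uniform values $\pm s/2$ on $T$ and zeros elsewhere.

*The density $p_z$ lies outside $Q$ with probability at least $1/2$.* Since $\sum_w\omega_w|z_w|=4\tau$, symmetry gives $\sum_w\omega_wz_w^+\ge2\tau$ with probability at least $1/2$. In that event, take $U=\{w:z_w>0\}$ and $\psi=(1+\beta^5\varphi_U)/2$. Then $\psi$ has values in $[0,1]$, and

$$E_{p_z}[\psi]-\overline E[\psi]\ge\beta^5\tau/2=\beta^{13}\omega(T)/2048>\epsilon .$$

*A single inequality rarely excludes $p_z$.* After substitution, an inequality of $Q$ is an affine inequality in $z$ that holds on

$$B=\Bigl\{z\in[-s,s]^k:\ \sum_w\omega_w|z_w|\le\tau\Bigr\}.$$

The origin is interior to $B$. So the inequality either holds for all $z$, or it can be written as $\sum_w\gamma_wz_w\le1$.

Let $G=\{w:|\gamma_w|>\omega_w/\tau\}$. Suppose that $s\,\omega(G)\ge\tau$. Then the vector equal to $\operatorname{sign}(\gamma_w)\,\tau/\omega(G)$ on $G$, and zero elsewhere, lies in $B$ and violates the inequality. Hence $s\,\omega(G)<\tau$. The vector equal to $s\operatorname{sign}(\gamma_w)$ on $G$, and zero elsewhere, therefore lies in $B$, and so $s\sum_{w\in G}|\gamma_w|\le1$.

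For the random $z$, the coordinates in $G$ thus contribute at most $1/2$ to $\sum_w\gamma_wz_w$. The other coordinates satisfy

$$\sum_{w\in T\setminus G}(\gamma_ws/2)^2\le\frac{s^2}{4\tau^2}\sum_{w\in T}\omega_w^2\le\frac{16\max_{w\in T}\omega_w}{\omega(T)} .$$

Hoeffding's inequality [9] states that a sum $\sum_i\pm c_i$ with independent uniform signs exceeds $\lambda>0$ with probability at most $\exp(-\lambda^2/(2\sum_ic_i^2))$. With $\lambda=1/2$, the inequality of $Q$ is violated with probability at most

$$\exp\left(-\frac{\omega(T)}{128\max_{w\in T}\omega_w}\right).$$

A union bound over the inequalities of $Q$ completes the proof. ∎

**PROOF (Theorem 12).** It may be assumed that $\delta<h(\alpha)$.

*The chain of maximum entropy.* Put $F_m=0$ and

$$F_{j-1}(a)=\max_{q\in K(X_j|a)}\ \sum_bq(b)\bigl(-\log q(b)+F_j(b)\bigr),$$

where $F_0$ has no argument. Let $q_j^*(\cdot|a)$ attain the maximum, and let $p^*\in K_n$ be the Markov chain with these transitions. Its entropy is $F_0$.

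The differences $\Delta_j=|F_j(1)-F_j(0)|$ satisfy $\Delta_{j-1}\le1+(1-2\alpha)\Delta_j$, so $\Delta_j\le1/(2\alpha)$. Define

$$\xi_j=-\log q_j^*(X_j|X_{j-1})+F_j(X_j)-F_{j-1}(X_{j-1}).$$

These terms sum to $-\log p^*(\mathbf X)-F_0$. Given $X_{j-1}$, the two values of $\xi_j$ differ by at most $\Lambda=\log(1/\alpha)+1/(2\alpha)$, and their mean under $q_j^*$ is zero. By first-order optimality of $q_j^*$, their mean under any member of the local set is at most zero.

Consequently, every $p\in K_n$ satisfies $E_p[\xi_j|X_1,\dots,X_{j-1}]\le0$. The entropy of $p$ is at most $E_p[-\log p^*]\le F_0$, and so $\overline H=F_0$.

Under any density, subtracting from the $\xi_j$ their conditional means gives martingale differences bounded by $\Lambda$. A sum of at most $m$ of these has variance at most $\Lambda^2m$.

*Upper bound.* Let $\lambda=\Lambda\sqrt{2m/\epsilon}$ and $A=\{x:p^*(x)\ge2^{-\overline H-\lambda}\}$. Then $|A|\le2^{\overline H+\lambda}$. By Chebyshev's inequality, every $p\in K_n$ gives the complement of $A$ probability at most $\epsilon/2$.

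Let $\ell=\lceil2/\epsilon\rceil$. Define $Q$ by the inequalities $E_p[\chi]\le\overline E[\chi]$, where $\chi$ ranges over the functions that take values in $\{0,1/\ell,\dots,1\}$ on $A$ and equal 1 elsewhere.

Given $\psi$ with values in $[0,1]$, round it upward to such a function $\chi$. For $p\in Q$,

$$E_p[\psi]\le\overline E[\chi]\le\overline E[\psi]+1/\ell+\epsilon/2\le\overline E[\psi]+\epsilon .$$

Thus $M(\epsilon)\le(\ell+1)^{|A|}$, which gives the upper bound for large $m$.

*Lower bound.* Choose $\beta\in(0,\alpha/2]$ with $(\Lambda+2/\alpha)\beta\le\delta/2$. Regard the chain as tailed, with $\mathbf W=\{X_2,\dots,X_{m-4}\}$.

For $2\le j\le m-4$, let $r(X_j=1|a)$ be the point nearest to $q_j^*(1|a)$ among the points of the interval at distance at least $\beta$ from both endpoints. For $X_m$, take midpoints. With the endpoint choices of Section 5.2, this is a base network with margin $\beta$.

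Under $r(\cdot|X_1=0)$, the conditional mean of $\xi_j$ is at least $-\beta\Lambda$ for $2\le j\le m-4$. Let $T$ be the set of values $w$ for which

$$\sum_{j=2}^{m-4}\xi_j\ge-\beta\Lambda m-\Lambda\sqrt{2m}.$$

Chebyshev's inequality gives $r(T|X_1=0)\ge1/2$, and so $\omega(T)\ge\alpha/2$.

The sum on the left equals $-\log p^*(w|X_1=0)+F_{m-4}(x_{m-4})-F_1(0)$. Here $F_{m-4}\le4$ and $F_1(0)\ge\overline H-1-\Lambda$. Moreover,

$$\omega_w\le r(w|X_1=0)\le(1+\beta/\alpha)^m\,p^*(w|X_1=0)\le2^{2\beta m/\alpha}\,p^*(w|X_1=0).$$

So every $w\in T$ satisfies

$$-\log\omega_w\ge\overline H-\delta m/2-\Lambda\sqrt{2m}-\Lambda-5 .$$

Put $\epsilon_0=\alpha\beta^{13}/8192$. For $\epsilon\le\epsilon_0$, Theorem 11 yields

$$\ln M(\epsilon)\ge\frac{\alpha}{256}\,2^{\overline H-\delta m/2-\Lambda\sqrt{2m}-\Lambda-5}-\ln2 .$$

Since $\overline H\ge m\,h(\alpha)>\delta m$, the lower bound follows for large $m$. ∎
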